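# A Short Proof of Decidability for a Qualitative Probability Logic

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a new proof of a theorem of Lanotte and Beauquier: model checking is decidable for the weak monadic logic of order with qualitative probabilistic operators (thresholds 0 and 1) over Semi Markov Processes, that is, finite Markov decision processes. We show that each such operator abbreviates a monadic second order formula about fair runs. The only theorem we import is Büchi's translation of formulae into nondeterministic automata. We need neither determinisation of ω-automata nor any algorithm for Markov decision processes. A region graph then gives the same result for Probabilistic Timed Automata, under classical or urgent semantics, with clock predicates that each refer to a single step.

## 1 Introduction

Randomised protocols combine chance with nondeterministic choice, and often with deadlines. They are commonly modelled by finite Markov decision processes or by probabilistic versions of timed automata (see [1] and [2]). An *adversary* resolves the choices, and a *qualitative* property asks whether some adversary makes an event hold with positive probability, or with probability 1.

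A predicate logic of probability for Markov chains was studied in [3]. Lanotte and Beauquier [4] added adversaries and obtained the logic $PMLO$. Its probabilistic operators can be nested, and variables for steps and for finite sets of steps can be quantified across them. Their main result, Theorem 15 of [4], is that over a finite process the qualitative operators can be effectively eliminated, so that model checking is decidable. Theorems 26 and 31 of [4] apply this to timed automata. (We refer throughout to the arXiv version of [4].)

The proof in [4] forms the product of the process with a Büchi automaton. It then cites an algorithm for maximal probabilities and optimal Markovian adversaries, and builds a separate automaton for each of two operators. As the Büchi automaton is nondeterministic, the product needs further justification. The usual remedy is to make the automaton deterministic [5], or deterministic in the limit (see [6] and [7]).

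In this paper we avoid these steps. We define *fair* runs and prove that a formula has positive probability under some adversary exactly when some fair run satisfies it. One more set quantifier gives probability 1. Both conditions can be written in monadic second order logic with the free variables left in place, and Büchi's theorem [8] does all the computing. The only probabilistic estimate is $(1-\varepsilon)^k\to 0$. The idea of replacing probability by fairness is due to Pnueli and Zuck [9] (see also [10]).

Section 2 recalls the monadic logics. Section 3 proves the main theorem, and Section 4 transfers it to Probabilistic Timed Automata. Section 5 illustrates the definition of fairness, and Section 6 compares the proof with earlier work.

## 2 Basic notions

Let $L$ be a set of monadic predicate symbols. The formulae of $WMLO(L)$ are built from $B(t)$ with $B\in L$, $t<t'$ and $t\in X$ by means of $\neg$, $\vee$, $\exists t$ and $\exists X$. Here $t$ ranges over $\mathbb N$ and $X$ over the finite subsets of $\mathbb N$.

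With $MLO$ we denote the logic in which set variables range over all subsets of $\mathbb N$. It contains $WMLO$, since finiteness is expressible and predicates can be read as set variables. An infinite word over a finite alphabet is coded by a tuple of sets, so $MLO$ can quantify over such words.

A valuation $v$ of $k$ variables by naturals and finite sets is coded by the word $v_0v_1\ldots$ over $\{0,1\}^k$ of their characteristic functions, a natural $n$ being read as $\{n\}$. From some position on, all its letters are $\bar 0=(0,\ldots,0)$. With $N(v)$ we denote the least such position. It is definable in $WMLO$.

A *Büchi automaton* is a nondeterministic finite automaton with states $S$, initial state $s_0$ and a set $F\subseteq S$. It accepts an infinite word if some computation on that word starts in $s_0$ and visits $F$ infinitely often.

**Theorem 1 (Büchi [8])** *From an $MLO$-formula whose free variables code a word over a finite alphabet, one can compute a Büchi automaton accepting exactly the words that satisfy it. In particular, the truth of $MLO$-sentences is decidable.*

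**Corollary 2** *From an $MLO$-formula one can compute a $WMLO$-formula that agrees with it under every valuation by naturals and finite sets.*

**PROOF.** Take the automaton of Theorem 1. Let $E$ be the set of states from which a $\bar0$-labelled path leads to a $\bar0$-labelled cycle through $F$. Then $v$ is accepted if and only if some computation on its first $N(v)$ letters leads from $s_0$ to $E$. Such a computation is coded by finite sets. □

## 3 Probabilistic extensions

In this section we recall the logic of [4] and eliminate its qualitative operators.

### 3.1 Probabilistic Structures

**Definition 3** *A Probabilistic Structure $M$ has a set $Q$ of states, an initial state $q_0$ and, for each state, a nonempty set of enabled symbols. For each symbol $a$ enabled at $q$, it has a finitely supported probability distribution $\rho(q,a,\cdot)$ on $Q$ and a label $\lambda(q,a)\subseteq L$. It is a Semi Markov Process if it has finitely many states, symbols and predicates.*

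In [4] labels depend on the state only. Letting them depend also on the symbol will shorten Section 4.

A *run* is an infinite sequence $\omega=q_0\xrightarrow{a_0}q_1\xrightarrow{a_1}\cdots$ from the initial state, with $a_n$ enabled at $q_n$ and $\rho(q_n,a_n,q_{n+1})>0$. Its prefix of length $n$, which ends in $q_n$, is denoted $\omega^{(n)}$. Prefixes of runs are called *finite runs*.

An *adversary* $A$ assigns to each finite run a symbol enabled at its last state. Drawing the successive states according to $\rho$ gives a probability measure $\mu_A$ on runs. An adversary can be started from any finite run in the same way.

**Definition 4** *The logic $PMLO(L)$ adds to $WMLO(L)$ the operators $\exists P_{\sim p}(\phi_1|\phi_2)$, where ${\sim}\in\{<,\le,=,\ne,\ge,>\}$ and $p\in[0,1]$ is rational. In the relation $M,v,\omega\models\phi$, the atom $B(t)$ means $B\in\lambda(q_{v(t)},a_{v(t)})$. The new operator means that, for some adversary $A$,*
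$$\mu_A(\phi_1\wedge\phi_2)\sim p\cdot\mu_A(\phi_2),$$
*where a formula stands for the set of runs satisfying it under $v$. A formula is qualitative if all its thresholds $p$ are 0 or 1.*

These sets of runs are measurable: atoms depend on a finite prefix, quantifiers are countable unions, and a probabilistic operator does not depend on the current run. We write $\exists P_{\sim p}(\phi)$ for $\exists P_{\sim p}(\phi|true)$. For closed $\phi$, we write $M\models\phi$ if every run satisfies $\phi$. Deciding this is the model checking problem.

### 3.2 Semi Markov Processes

Let $M$ be a Semi Markov Process and $\phi\in WMLO(L)$. By Theorem 1 there is a Büchi automaton that, for all $v$ and $\omega$, accepts the word $(q_n,a_n,v_n)_{n\ge0}$ if and only if $M,v,\omega\models\phi$. Until Theorem 10 we fix the valuation $v$.

Given a run, let $R_s(i,n)$ be the set of states that the automaton can reach from $s$ by reading the letters in positions $i,\ldots,n-1$.

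**Definition 5** *An origin is a pair $(i,s)\in\mathbb N\times S$. From this origin, the view of a finite run of length $n\ge i$ is*
$$\big(q_n,\ R_s(i,n),\ \min(n,N(v))\big).$$
*A branch of a run $\omega$ is a finite run $\omega^{(n)}\xrightarrow{a_n}q$, where $q$ is any possible outcome of the step, the actual one included. The run $\omega$ is fair if, for every origin, each view of infinitely many branches of $\omega$ is also the view of infinitely many prefixes of $\omega$.*

There are finitely many views. The third component of a view determines the unread part of $v$, so we have the following property.

**(V)** *Two finite runs with the same view have the same continuations. A continuation produces the same letters after both, and hence leads to the same views.*

We use one fact of probability. Suppose that each of a succession of trials succeeds with probability at least $\delta>0$, whatever happened before. The probability that trials $j+1,\ldots,j+k$ all take place and fail is at most $(1-\delta)^k$. Hence, almost surely, if there are infinitely many trials then infinitely many succeed. With $\varepsilon$ we denote the least positive transition probability of $M$.

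**Lemma 6** *Under every adversary, almost every run is fair.*

**PROOF.** Fix an origin and a view $z$. A step is a trial if some outcome of the chosen symbol gives the view $z$, and it succeeds if the actual outcome does. Each trial succeeds with probability at least $\varepsilon$. So fairness almost surely holds for this origin and view, and there are countably many such pairs. □

Fix an origin and a set $Y$ of views. A *plan for $z$ within $Y$* is a segment of a run $\omega$, from a time $n$ to a time $m>n$, such that $\omega^{(n)}$ has view $z$ and all branches of $\omega$ longer than $n$ have views in $Y$. To *carry out* the plan is to follow this segment, starting from a finite run with view $z$.

**Lemma 7** *Let a plan within $Y$ be chosen for each $z\in Y$. From any finite run with view in $Y$, some adversary almost surely carries out chosen plans infinitely often, without overlap.*

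**PROOF.** The adversary plays the symbols of the plan for the current view, until the plan is finished or an outcome departs from it. In both cases the new view is in $Y$ by (V), and the adversary starts again. If $d$ bounds the lengths of the finitely many plans, each attempt succeeds with probability at least $\varepsilon^d$. □

We call a finite run *winning* if some adversary, started from it, makes $\phi$ hold almost surely.

**Lemma 8** *If a fair run $\omega$ satisfies $\phi$, then all its sufficiently long prefixes are winning.*

**PROOF.** An accepting computation on $\omega$ visits some $f\in F$ at an infinite set $I$ of times. We write $R$ for $R_f$. Choose $i\in I$ for which $r=\limsup_m|R(i,m)|$ is least. Call an interval $[n,m]$ with $i\le n<m$ a *renewal* of a run if, along that run,
$$f\in R(i,n)\qquad\text{and}\qquad R(n,m)=R(i,m).$$

Every $n\in I$ with $n\ge i$ begins a renewal of $\omega$. Indeed $f\in R(i,n)$, and so $R(n,m)\subseteq R(i,m)$ for all $m>n$. The larger set has at most $r$ elements for all large $m$. By the choice of $i$, the smaller has at least $r$ elements for infinitely many $m$. Hence they coincide for some $m$.

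On the other hand, let any run extend $\omega^{(i)}$ and have renewals $[n_1,m_1],[n_2,m_2],\ldots$ with $m_j\le n_{j+1}$. Equal sets stay equal as more letters are read, so $f\in R(i,n_{j+1})=R(n_j,n_{j+1})$ for every $j$. Thus one computation passes through $f$ at all the times $i,n_1,n_2,\ldots$, and the run satisfies $\phi$.

It remains to produce such renewals almost surely. Take views from the origin $(i,f)$, and let $Y$ be the set of views of infinitely many prefixes of $\omega$. Since $\omega$ is fair and there are finitely many views, there is $\ell>i$ such that all branches of $\omega$ of length at least $\ell$ have views in $Y$. For each $z\in Y$, choose as plan a segment of $\omega$ that begins after time $\ell$ with view $z$ and contains a renewal.

A run that carries out this plan enters it with the same set $R(i,\cdot)$ as $\omega$ did, and by (V) reads the same letters. So it has a renewal at the corresponding place. By Lemma 7, every prefix of $\omega$ of length at least $\ell$ is winning. □

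From now on a run is called *good* if it is fair and satisfies $\phi$. Let $z_0=(q_0,\{s_0\},0)$ be the view of the run of length 0 from the origin $(0,s_0)$.

**Proposition 9** *Under the valuation $v$:*

(a) *$\exists P_{>0}(\phi)$ holds if and only if there is a good run.*

(b) *$\exists P_{=1}(\phi)$ holds if and only if there is a set $Y\ni z_0$ of views from $(0,s_0)$ such that each $z\in Y$ is the view of a prefix of a good run whose branches all have views in $Y$.*

**PROOF.** (a) By Lemma 6, a set of runs of positive probability contains a fair run. Conversely, a good run has a winning prefix by Lemma 8. An adversary can follow this prefix with positive probability, and then win almost surely.

(b) Let $\mu_A(\phi)=1$, and let $Y$ be the set of views of the finite runs that follow $A$. Each of these finite runs has positive probability, so by Lemma 6 it extends to a good run that follows $A$. The branches of this run follow $A$ too, and hence have views in $Y$.

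Conversely, let $Y$ be given. For $z\in Y$ take the good run provided, and choose as plan its segment from the prefix with view $z$ to a longer winning prefix (Lemma 8). By Lemma 7, some adversary almost surely carries out one of these plans. At that moment the current finite run has the view of a winning one. It is then winning itself, by (V), because $\phi$ holds exactly when the remaining letters are accepted from a state in the second component of the view. The adversary now switches to a winning continuation. □

**Theorem 10** *Let $M$ be a Semi Markov Process and $\psi\in PMLO(L)$ a qualitative formula. One can compute $\psi'\in WMLO(L)$ such that, for all $v$ and $\omega$,*
$$M,v,\omega\models\psi\quad\text{if and only if}\quad M,v,\omega\models\psi'.$$
*For closed $\psi$, it is decidable whether $M\models\psi$.*

**PROOF.** We eliminate the operators $\exists P_{\sim p}(\phi_1|\phi_2)$ from the inside out. For $p=0$ the condition on the adversary reads $\mu_A(\phi_1\wedge\phi_2)\sim0$. For $p=1$ it reads $0\sim\mu_A(\neg\phi_1\wedge\phi_2)$. So an innermost operator is equivalent to $true$, $false$, $\exists P_{>0}(\phi)$ or $\exists P_{=1}(\phi)$, with $\phi\in WMLO(L)$. By Corollary 2, it suffices to write the conditions of Proposition 9 in $MLO$, with $v$ free. Note that the automaton does not depend on $v$.

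A run is a word over a finite alphabet subject to a first order condition $run(\omega)$. The statement $s'\in R_s(i,n)$ asserts the existence of a finite computation, so it is expressible. A view $z=(q,U,k)$ consists of a natural $k$ and an element of the fixed finite set $Q\times2^S$. Hence $MLO$ can quantify over views and over sets of views. The prefix of length $n$ has view $z$ from $(i,s)$ when
$$pre_s(i,n,z):\qquad i\le n\ \wedge\ q_n=q\ \wedge\ R_s(i,n)=U\ \wedge\ k=\min(n,N(v)).$$
Let $br_s(i,n,z)$ be the same formula with $q_n=q$ replaced by $n>0\wedge\rho(q_{n-1},a_{n-1},q)>0$. Since $R_s(i,n)$ does not depend on $q_n$, it says that a branch of length $n$ has view $z$. With $\exists^\infty$ for "there are infinitely many", put
$$good(\omega):\quad run(\omega)\wedge\phi(\omega)\wedge\bigwedge_{s\in S}\forall i\,\forall z\,\big(\exists^\infty n.\,br_s(i,n,z)\Rightarrow\exists^\infty n.\,pre_s(i,n,z)\big).$$
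Then $\exists P_{>0}(\phi)$ is equivalent to $\exists\omega.\,good(\omega)$, and $\exists P_{=1}(\phi)$ is equivalent to
$$\exists Y\ni z_0\ \forall z\in Y\ \exists\omega\,\Big(good(\omega)\wedge\exists n.\,pre_{s_0}(0,n,z)\wedge\forall n\,\forall z'\big(br_{s_0}(0,n,z')\Rightarrow z'\in Y\big)\Big).$$

This gives $\psi'$. Finally, $M\models\psi$ is expressed by the $MLO$-sentence $\forall\omega\,(run(\omega)\Rightarrow\psi'(\omega))$, whose truth is decidable by Theorem 1. □

## 4 Probabilistic Timed Automata

In this section we transfer Theorem 10 to the timed model of [4], treating its two semantics together.

### 4.1 Classical and urgent semantics

Let $C$ be a finite set of clocks. For $\xi:C\to\mathbb R^{\ge0}$, with $\xi+\tau$ we denote the result of adding $\tau$ to every clock, and with $\xi[C']$ the result of resetting the clocks of $C'$ to 0. A *constraint* has the form $x\sim c$ or $x-y\sim c$, with $x,y\in C$ and $c\in\mathbb Z$.

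**Definition 11** *A Probabilistic Timed Automaton $T$ has finitely many locations labelled by subsets of $L$, an initial location $q_0$, finitely many symbols, and a set of edges $e=(q,a,q')$. Each edge has a guard, which is a Boolean combination of constraints, a set $res(e)\subseteq C$ and a probability $prob(e)>0$. For each $q$ and $a$ these probabilities sum to 1. There is one further location, $trap$, without edges.*

The automaton defines a Probabilistic Structure with states $(q,\xi)$, starting at $q_0$ with all clocks 0. Its symbols are the pairs $(\tau,a)$ with $\tau\ge0$. Under $(\tau,a)$, each edge $e=(q,a,q')$ whose guard holds at $\xi+\tau$ leads to $(q',(\xi+\tau)[res(e)])$ with probability $prob(e)$. The remaining probability goes to $(trap,\xi+\tau)$.

- In the *classical* semantics all symbols are enabled.
- In the *urgent* semantics, let $\tau$ be the least delay after which the guard of some edge leaving $q$ holds. The enabled symbols are the $(\tau,a)$ where $a$ labels such an edge. If there is no least delay, they are the $(0,a)$, and these lead to $trap$.

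The set of predicates $L_C$ consists of those of $L$, read at $q$, the constraints, read at $\xi$, and the predicates $x^+\sim c$, which mean $\xi(x)+\tau\sim c$. All of them are determined by the current state and symbol.

### 4.2 Region graph

Fix $\psi\in PMLO(L_C)$, and let the natural $K$ bound the absolute values of the clock constants in $T$ and $\psi$. We write $\xi\approx\xi'$ if $\xi$ and $\xi'$ satisfy the same constraints with $|c|\le K$. There are finitely many classes $[\xi]$. The next lemma is the usual property of regions [1].

**Lemma 12** *Let $\xi\approx\xi'$. Then $\xi[C']\approx\xi'[C']$ for every $C'\subseteq C$. Under either semantics, if $(\tau,a)$ is enabled at $(q,\xi)$, then some $(\tau',a)$ with $\xi+\tau\approx\xi'+\tau'$ is enabled at $(q,\xi')$.*

**PROOF.** A reset leaves a constraint unchanged, makes it constant, or turns it into a constraint on one clock. This gives the first claim.

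A delay does not change differences of clocks. So $[\xi+\tau]$ is determined by $[\xi]$ and by the position of $\tau$ among the numbers $0$ and $c-\xi(x)$, for $x\in C$ and $0\le c\le K$. Comparing two of these numbers amounts to a constraint, so they are ordered alike for $\xi$ and $\xi'$. Take an increasing bijection $h$ of $[0,\infty)$ that matches the nonnegative ones. Then $\xi+\tau\approx\xi'+h(\tau)$ for all $\tau$. As $h$ fixes 0 and preserves order and guards, it also preserves urgency. □

The *region graph* $G$ has the states $(q,[\xi])$. For each $(\tau,a)$ enabled at $(q,\xi)$, the symbol $([\xi+\tau],a)$ is enabled at $(q,[\xi])$. Its successors and probabilities are those of $(\tau,a)$, with clock valuations replaced by their classes. Its label is that of $(\tau,a)$, restricted to the predicates in $\psi$.

By Lemma 12, $G$ is a well defined Semi Markov Process. It is computable, since its states, enabled symbols and successors are specified by first order conditions on linear inequalities over the reals, which Fourier–Motzkin elimination decides.

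### 4.3 Relation between the automaton and its region graph

Each run $\omega$ of $T$ projects step by step to a run $[\omega]$ of $G$.

**Proposition 13** *Under either semantics, every run of $G$ is the projection of a run of $T$, and $T,v,\omega\models\psi$ if and only if $G,v,[\omega]\models\psi$.*

**PROOF.** By Lemma 12, each symbol enabled at $(q,[\xi])$ is the projection of a symbol enabled at $(q,\xi)$. The successors of $(q,\xi)$ under one symbol lie in different locations. So projection maps them bijectively, with their probabilities, onto the corresponding successors in $G$. In particular, runs of $G$ lift to $T$.

It also follows, level by level, that the tree of finite runs of an adversary of $T$ projects isomorphically onto that of an adversary of $G$, and that the tree of every adversary of $G$ arises in this way. These isomorphisms preserve the measures. The equivalence now follows by induction on subformulae: labels agree in the atomic case, and the isomorphisms settle the probabilistic operators. □

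Theorem 10 applied to $G$, together with Proposition 13 for $\psi$ and $\psi'$, gives the following result.

**Theorem 14** *Let $T$ be a Probabilistic Timed Automaton, with classical or urgent semantics, and let $\psi\in PMLO(L_C)$ be qualitative. One can compute $\psi'\in WMLO(L_C)$ equivalent to $\psi$ on all runs of $T$ and under all valuations. For closed $\psi$, it is decidable whether $T\models\psi$.*

## 5 An example

We show why fairness has to consider more than one origin. Let $M$ have the states $tail$ (initial) and $head$, and one symbol, which tosses a fair coin. Let $\phi$ say that two consecutive heads occur only finitely often. It has probability 0.

An automaton for $\phi$ has the states $s_0,f,g$, with $F=\{f\}$. From $s_0$ it may move to any state on any letter. It moves from $f$ and from $g$ to $f$ on $tail$, and from $f$ to $g$ on $head$.

The alternating run satisfies $\phi$. From the origin $(0,s_0)$ it looks fair, since $R_{s_0}(0,n)=\{s_0,f,g\}$ for all $n\ge1$ and both states of $M$ recur. From the origin $(0,f)$, however, infinitely many of its branches have the view $(head,\{g\},0)$, and none of its prefixes does. So it is not fair, in agreement with Proposition 9(a).

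Now add a second symbol, which turns the coin over. The alternating run that uses this symbol is fair, because all its branches are prefixes. The views of its prefixes form a set $Y$ as in Proposition 9(b), and $\exists P_{=1}(\phi)$ holds.

## 6 Discussion

We have proved Theorems 15, 26 and 31 of [4], with nesting, conditioning and free set variables under the operators all allowed. We have not sought an efficient translation, and we do not recover the size bounds stated in the intermediate Propositions 13 and 14 of [4]. The undecidability result and the quantitative results of [4] are separate statements, which we do not treat.

The route through a product process has three layers:

1. The nondeterminism of the automaton must be removed, at least in the limit. Over a fair coin, an automaton that guesses each next outcome accepts every run, yet no way of choosing its moves on line succeeds with positive probability. The arXiv version of [4] does not address this point.
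2. The product must be solved, which [4] does by citation (its Lemma 12).
3. The dependence on the valuation must be turned into automata, one for each operator.

Here Lemmas 6–8 and Proposition 9, proved in full, replace the first two layers, and two formulae replace the third. In the timed case, labels on symbols make it unnecessary to split each step in two and to translate the formula.

Several ingredients have a history. Proposition 9(a) is a version of the completeness of fairness for almost sure verification (see [9] and [10]). Restarting the subset construction from an accepting state comes from [6] and [7], and the merging of computations begun at different times goes back to [5]. In [11] full determinisation is avoided by subset and breakpoint constructions, followed by an analysis of the components of the product. The set $Y$ of Proposition 9(b) is the familiar invariant of almost sure reachability (see [12] and [13]). The set $Y$ of Lemma 8 is in essence an end component [13], although we never compute it. What we add is a fairness condition that is definable uniformly in the valuation, together with the short argument showing that it suffices for an arbitrary Büchi automaton.

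Finally, an almost sure quantifier over branches has been studied on the infinite binary tree. There the weak logic is decidable by means of a special class of tree automata (see [14] and [15]), and the full logic is undecidable [16]. For $PMLO$, automata on words are enough.
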